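# The Cost of Recursive Clustering: A Conditional Quadratic Lower Bound for Weighted Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kitti, Pihlava and Salonen (2018) cluster a network by repeatedly removing the node sets of greatest average degree. One round takes almost-linear time, but there may be linearly many rounds. We ask whether the partition can be found without paying for each of them. We show that an algorithm that is polynomially faster than quadratic in the number of nodes and links, and polynomial in the bit length of the weights, would decide the satisfiability of general Boolean circuits exponentially faster than exhaustive search. If no such saving is possible even for formulas, then the exponent two is optimal already for networks with $n$ nodes, at most $n$ links, and integer weights at most $n$. These bounds apply to every method satisfying the three axioms of Kitti, Pihlava and Salonen, because the axioms turn out to determine the clusters. For unweighted networks the problem is P-complete. If average degree monotonicity is relaxed by any fixed factor $1+\varepsilon$, almost-linear time suffices.

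JEL Classification: C63; D85

Keywords: networks; clustering; densest subgraph; computational complexity

## 1. Introduction

We study the time needed to compute the recursive clustering function $F$ of Kitti, Pihlava and Salonen (2018). This function takes the connected node sets of greatest average degree as its main clusters, deletes them, and starts again. Its authors show that it satisfies connectedness, independence of irrelevant alternatives, and average degree monotonicity. They also show that any recursive method with these properties gives the same partition or a coarser one.

Consider a network with $n$ nodes and $m$ links of integer weight. Each round reduces to a few maximum flow computations, so following the definition takes about $n(n+m)$ steps. The clusters are disjoint, however, and most of them must be small when there are many rounds. It is therefore natural to expect that the work of one round can be reused in the next. Can the recursion be shortcut? And if not, is there a cheaper method that satisfies the same axioms?

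The second question has a short answer: a coarser partition never occurs, so all these methods have the same clusters (Proposition 1). The first is answered by a reduction (Theorem 1), which encodes the satisfiability of a Boolean circuit with $\nu$ inputs in a network of size about $2^{\nu/2}$. Unless circuit satisfiability can be decided exponentially faster than by exhaustive search, the exponent two cannot be improved for weighted networks (Theorem 2).

Under the corresponding assumption for formulas we can also locate the weights at which the problem becomes quadratic. If $m\le n$ and the weights are at most $n^\gamma$, where $0<\gamma\le1$, then the optimal exponent of $n$ is at least $1+\gamma$. Unconditionally it is at most $(5+\gamma)/3$. The bounds meet at $\gamma=1$. We do not determine the exponent for smaller weights. For unweighted networks we prove only an upper bound and P-completeness.

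Repeated removal of dense subgraphs is also used in data mining; see Balalau *et al.* (2015), Nasir *et al.* (2017), and Vu-Le *et al.* (2025). We know of no earlier lower bound for it. It differs from the density-friendly decomposition of Tatti and Gionis (2015), in which links to removed nodes continue to count. The levels of that decomposition come from nested minimum cuts in a single parametric flow problem (see Gallo, Grigoriadis and Tarjan 1989).

The closest results concern networks that change over time. Henzinger *et al.* (2015) and Henzinger, Paz and Sricharan (2022) give lower bounds for maintaining the exact maximum density of an unweighted network, assuming the online matrix-vector conjecture. Their amortized bounds are at most about $n^{1/2}$ per update, and they use insertions as well as deletions. For weighted networks, and under our hypothesis for formulas, we obtain about $n$ per update with deletions alone (Remark 1). Approximate maintenance takes only polylogarithmic time per update (Sawlani and Wang 2020).

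The difficulty in our setting is that nobody supplies updates. The function $F$ chooses its own deletions, and the density required of the next cluster can only fall. This fall affects every node, so it disturbs any structure that is meant to be used in many rounds. We cancel the disturbance with a binary counter whose rare large changes are timed to coincide with large falls.

Three ingredients come from earlier work. The splitting of the variables into two groups is due to Williams (2005). Goldschlager, Shaw and Staples (1982) simulated circuits in a flow problem with geometrically decreasing weights. Abboud *et al.* (2016) proposed basing lower bounds on classes richer than formulas of bounded clause width. This last point matters, since preprints of October 2026 claim subexponential algorithms for bounded width. The case of unbounded width, which our hypotheses include, is reported to remain open (MIT Hardness Group 2026).

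Section 2 fixes the notation, the axioms and the hypotheses. Section 3 contains the results, with the proofs of the propositions deferred to the Appendix.

## 2. Preliminaries

A *network* $G=(V,A)$ consists of a finite nonempty node set and a nonnegative matrix with zero diagonal. Nodes $i$ and $j$ are *linked* if $a_{ij}+a_{ji}>0$, and this sum is the *weight* of their link. Connectedness ignores directions. All results hold both on the domain of all networks and on the domain of undirected networks.

We write $G[S]$ for the subnetwork on $S\subset V$, and put
$$w(S)=\sum_{i,j\in S}a_{ij},\qquad v(S)=\frac{w(S)}{|S|},\qquad y_\lambda(S)=w(S)-\lambda|S|.$$
The number $v(S)$ is the *average degree* of a nonempty set $S$. Its maximum is denoted by $\rho=\rho(G)$. Since weights are nonnegative,
$$y_\lambda(S\cup S')+y_\lambda(S\cap S')\ \ge\ y_\lambda(S)+y_\lambda(S'). \tag{1}$$
Hence $y_\lambda$ has a largest maximizer $S_\lambda$. It is nonempty exactly when $\lambda\le\rho$.

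A *recursive clustering function* $f$ selects in every network one or more disjoint nonempty sets, the *main clusters*. In one *round* these are removed, and $f$ is then applied to the subnetwork that remains. The sets selected in all the rounds are the *clusters* of $f(G)$.

### 2.1. Axioms

The axioms are those of Kitti, Pihlava and Salonen. Each refers to an arbitrary main cluster $C$ of $G=(V,A)$.

**Axiom 1** (Connectedness)**.** The set $C$ is connected.

**Axiom 2** (Independence of Irrelevant Alternatives)**.** The set $C$ remains a main cluster when nodes outside $C$ are deleted and entries $a_{ij}$ with $\{i,j\}\not\subset C$ are lowered.

**Axiom 3** (Average Degree Monotonicity)**.** If $C\ne V$, then $v(C)\ge v(V)$, with strict inequality when $V$ is connected.

### 2.2. Clustering function $F$

The main clusters of $F$ are the connected components of $S_\rho$. We have $y_\rho\le0$, and $y_\rho$ is additive over components. So these clusters are precisely the maximal connected sets of average degree $\rho$.

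*Example* 1. Take the path $1,2,3,4$ with link weights $10,4,1$. The first cluster of $F$ is $\{1,2\}$ and the second is $\{3,4\}$. If the link between $2$ and $3$ continued to count for node $3$, the second level would be $\{3\}$. Thus $F$ cannot be read off by splitting the levels of the density-friendly decomposition. $\lhd$

### 2.3. Computation

In statements about running time, a network is given as a list of $n$ nodes and $m$ links with integer weights at most $W$. *Almost-linear* means $(n+m)^{1+o(1)}(\log 2W)^{O(1)}$. The *same-cluster problem* for $f$ asks whether two given nodes belong to the same cluster of $f(G)$. It is no harder than computing $f(G)$.

A *circuit* has $\nu\ge1$ input gates, further gates that each compute a Boolean function of two earlier gates, and one designated output gate. Its *size* $\sigma$ counts all gates, and its *depth* $D$ is the length of its longest path. A formula of size $\sigma$ can be converted in polynomial time to a circuit of size $\sigma^{O(1)}$ and depth $O(\log\sigma)$ (Spira 1971).

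The *circuit hypothesis* says that for no $\eta>0$ can the satisfiability of circuits be decided in time $2^{(1-\eta)\nu}\sigma^{O(1)}$. The *formula hypothesis* says the same about formulas, and so it implies the circuit hypothesis. Both are unproved. A deterministic algorithm refuting the circuit hypothesis would show that NEXP does not have circuits of polynomial size (Williams 2013).

Our reduction is deterministic. The lower bounds therefore cover randomized algorithms whenever the hypotheses are assumed for such algorithms.

## 3. Results

We begin by showing that the axioms leave no freedom in the clusters. They can leave freedom only in the order in which tied clusters are removed.

**Proposition 1.** *If a recursive clustering function $f$ satisfies Axioms 1, 2, and 3, then $f(G)$ and $F(G)$ have the same clusters for every $G$.*

*Proof.* See the Appendix. □

The next proposition gives the cost of following the definition.

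**Proposition 2.** *On a network with integer weights, $F$ has at most $1+\min\{n/2,\,(32nmW)^{1/3}\}$ rounds, and each round can be computed in almost-linear time.*

*Proof.* See the Appendix. □

Two lemmas prepare the reduction. The first lets us design a network from blocks of nodes that stay together.

A *block system* is a finite set $U$ of blocks. Each block $u$ has a *size* $\mu_u\ge2$, which is a power of two, and an integer *bonus* $c_u$ of either sign. Each pair of distinct blocks has an integer weight $q_{uu'}\ge0$. For $X\subset U$ and real $T$, put
$$\Phi_T(X)=\sum_{u\in X}(c_u+\mu_uT)+\sum_{\{u,u'\}\subset X}q_{uu'}.$$

**Lemma 1.** *Let $r$ and $\Lambda$ be positive integers such that every block satisfies*
$$\mu_u\le2^r,\qquad |c_u|\le\Lambda\mu_u,\qquad \sum_{u'}q_{uu'}\le\Lambda\mu_u.$$
*Put $R=5r\Lambda$. There is an undirected network whose node set is a disjoint union of connected sets $V_u$, with $|V_u|=\mu_u$, such that the following hold for all $0\le T\le\Lambda$ and $X\subset U$. Here $V_X=\bigcup_{u\in X}V_u$.*

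*(i) $y_{R-T}(V_X)=\Phi_T(X)$.*

*(ii) Every maximizer of $y_{R-T}$ among the subsets of $V_X$ is a union of sets $V_u$.*

*The weights are integers at most $12r\Lambda$. The number of links is at most $(r+1)\sum_u\mu_u$ plus the number of pairs with $q_{uu'}>0$.*

*Proof.* Make $V_u$ a hypercube of dimension $r_u=\log_2\mu_u$. Give the edges in the first direction the *base weight* $10\Lambda(r-r_u+1)$, and all other edges the base weight $10\Lambda$. The base weights at each node sum to $2R$.

Write $c_u$ as a sum of $\mu_u/2$ integers of absolute value at most $2\Lambda$. Add one of them to each edge in the first direction. All weights remain positive.

Next distribute each $q_{uu'}$ over links between $V_u$ and $V_{u'}$, allowing each node a total of $\Lambda$ on such links. To do so, repeatedly choose a node with unused allowance on either side and give their link as much weight as possible. Each step completes a pair of blocks or exhausts a node. This proves the bounds on links and weights.

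Let $\partial(S)$ be the base weight of the hypercube edges leaving $S$. Then
$$y_{R-T}(S)=-\tfrac12\partial(S)+\varphi(S),$$
where $\varphi(S)$ is the sum of $T|S|$, the bonus terms inside $S$, and the weights of links between blocks inside $S$. This gives (i).

Adding or removing a node changes $\varphi$ by at most $4\Lambda$. Suppose that $j=\min\{|S\cap V_u|,|V_u\setminus S|\}$ is positive. At least $j$ edges of the hypercube leave $S\cap V_u$, by its edge-isoperimetric inequality (Harper 1964). Add or remove $j$ nodes so that $S$ contains all or none of $V_u$. This raises $y_{R-T}$ by at least $5\Lambda j-4\Lambda j>0$, which proves (ii). □

The second lemma expresses the evaluation of a circuit as a maximization problem. Let $\Gamma$ be a circuit with $\nu$ inputs, size $\sigma$ and depth $D$. Write its input as $(\xi,\zeta)$, where $\xi$ has $\ell$ bits. Let $\kappa(\xi)$ be the number of $\zeta$ with $\Gamma(\xi,\zeta)=1$. For each of the $2\ell$ literals $z$ in the variables of $\xi$, let $x_z(\xi)\in\{0,1\}$ be its truth value.

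**Lemma 2.** *One can construct a set of $N$ items, where $2^{\nu-\ell+1}\le N\le4\sigma2^{\nu-\ell}$, together with integers $g_i$ and nonnegative integers $p_{iz}$, $q_{ij}$, $\Omega$, such that for every $\xi$ the function*
$$\Psi_\xi(I)=\sum_{i\in I}\Big(g_i-\sum_zp_{iz}x_z(\xi)\Big)+\sum_{\{i,j\}\subset I}q_{ij}$$
*of a set $I$ of items has maximum $\Omega+2\kappa(\xi)$.*

*At most $8N$ of the $q_{ij}$ are positive. Moreover, there is a positive integer $B\le138\,\sigma8^D$ such that $\Omega\le NB$ and, for every item $i$,*
$$|g_i|+\sum_zp_{iz}+\sum_jq_{ij}\le B.$$

*Proof.* Define gate weights backwards by
$$\omega_t=3+4\sum_{t\to t'}\omega_{t'},$$
where the sum is over the wires leaving $t$. Thus $\omega_t$ is the sum of $3\cdot4^{\text{length}}$ over the paths starting at $t$. The circuit has fewer than $\sigma2^{D+1}$ paths, so $\omega_t\le6\sigma8^D$.

Fix $\zeta$. An input gate gets two items, with *values* $0$ and $1$. Any other gate $t$ gets four items $(t,\alpha,\beta)$, where $\alpha,\beta\in\{0,1\}$. The value of $(t,\alpha,\beta)$ is the output of $t$ on $(\alpha,\beta)$. Its *predecessors* are the items of value $\alpha$ at the first gate feeding $t$ and the items of value $\beta$ at the second, counted with multiplicity.

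Given $I$, define the *margin* of an item as follows. For an input item it is $1$ if its value agrees with $(\xi,\zeta)$, and $-1$ otherwise. For any other item it is twice the number of its predecessors in $I$, minus $3$.

Each item in $I$ contributes its margin times the weight of its gate. An item of value $1$ at the output gate contributes $2$ more. The total has the form of $\Psi_\xi$, since the margin of an input item of value $\alpha$ is $1$ minus twice the indicator that its variable equals $1-\alpha$.

Margins are odd. Suppose that an item of gate $t$ is in $I$ with negative margin, or outside $I$ with positive margin. Changing its membership gains at least $\omega_t$ in its own margin term. The item is a predecessor of two items for each wire leaving $t$, so the change loses at most $4\sum_{t\to t'}\omega_{t'}+2<\omega_t$ elsewhere. Hence a maximizer consists exactly of the items with positive margin.

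By induction along the circuit, a maximizer contains one item for each gate, namely the one describing the true computation, and this item has margin $1$. The maximum is therefore $\sum_t\omega_t+2\Gamma(\xi,\zeta)$.

Take a separate copy of the items for each $\zeta$, and let $\Omega=2^{\nu-\ell}\sum_t\omega_t$. An item has at most eight predecessors, and the remaining bounds hold with $B=23\max_t\omega_t$. □

We can now give the reduction. Its networks contain small blocks, called timers, which $F$ removes one per round. Before each removal, $F$ has in effect maximized $\Psi_\xi$ for a new assignment $\xi$.

**Theorem 1.** *Let $\Gamma$ be a circuit with $\nu$ inputs, size $\sigma$ and depth $D$, and let $0\le\ell\le\nu/2$ be an integer. In time $2^{\nu-\ell}\sigma^{O(1)}$ one can construct an undirected network $G$ and two of its nodes with these properties:*

*(i) $G$ has at most $2^{\nu-\ell}\sigma^{O(1)}$ nodes and links, and integer weights at most $2^{\ell+O(D)}\sigma^{O(1)}$.*

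*(ii) The two nodes lie in the same cluster of $F(G)$ if and only if $\Gamma$ is satisfiable.*

*Proof.* Apply Lemma 2, and put $L=\ell+1$ and $Q=2^L-1$. Note that $N\ge2^L$. For $1\le k\le Q$, let $\xi_k$ consist of the last $\ell$ binary digits of $k$. Every assignment occurs among the $\xi_k$.

*Step 1: the counter.* Let $\delta_k$ be the largest power of two dividing $k$, and define
$$T_k=B(\delta_1+\dots+\delta_k),\qquad \tau_b=B(b+2)2^{b-1}\quad(b\ge0).$$
If $\beta_b(k)$ denotes binary digit $b$ of $k$, then
$$T_k=\sum_b\beta_b(k)\tau_b. \tag{2}$$
Indeed, when $\delta_k=2^b$, passing from $k-1$ to $k$ sets digit $b$ and clears all lower digits, and $\tau_b-(\tau_0+\dots+\tau_{b-1})=B2^b$. In particular,
$$H:=T_{Q+1}=B(L+2)2^{L-1}.$$

Let $s$ be the least power of two with $s2^L\ge2N$, so that $s\ge2$. Let $M$ be the least power of two with $M\ge sH/B$. Then
$$(L+2)N\ \le\ sH/B\ \le\ M\ <\ 2sH/B\ <\ 4(L+2)N. \tag{3}$$

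Let $Z$ be a set of *switches*, one for each of the $2\ell$ literals and one for each digit $b<L$. For $k\le Q$, put $x_z(k)=x_z(\xi_k)$ if $z$ is a literal, and $x_z(k)=\beta_b(k)$ if $z$ is digit $b$. Put $x_z(Q+1)=0$ for all $z$.

Extend the numbers of Lemma 2 by setting $p_{iz}=2\tau_b$ when $z$ is digit $b$. By (2), for $k\le Q$,
$$\Psi_{\xi_k}(I)=\sum_{i\in I}\Big(g_i+2T_k-\sum_{z\in Z}p_{iz}x_z(k)\Big)+\sum_{\{i,j\}\subset I}q_{ij}. \tag{4}$$

Let $P_z=\sum_ip_{iz}$. For a literal, $P_z\le NB\le MB$. For digit $b$, we have $P_z=NB(b+2)2^b\le MB2^b$, and this digit changes from $k$ to $k+1$ only if $\delta_{k+1}\ge2^b$. In both cases,
$$P_z\,|x_z(k+1)-x_z(k)|\ \le\ M(T_{k+1}-T_k). \tag{5}$$

*Step 2: the network.* Put $K=2H+B$, and use the following blocks.

| Block | Size | Bonus |
|---|---|---|
| root | $M$ | $-1-\Omega-MH$ |
| switch $z\in Z$ | $M$ | $-1-MH$ |
| item $i$ | $2$ | $g_i-K-\sum_{z\in Z}p_{iz}$ |
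| timer $k$, for $1\le k\le Q$ | $\mu_k=s\delta_{k+1}$ | $-\mu_kT_k$ |

Write $\theta_k=\mu_k+\dots+\mu_Q$, with $\theta_{Q+1}=0$. Then $\theta_k=s(H-T_k)/B\le M$. The weights between blocks are zero except as follows.

| Pair | Weight |
|---|---|
| items $i$ and $j$ | $q_{ij}$ |
| item $i$ and switch $z$ | $p_{iz}$ |
| root and an item | $K$ |
| root and a switch | $1$ |
| timer $k$ and switch $z$ | $d_{kz}=M(T_{k+1}-T_k)+P_z\big(x_z(k+1)-x_z(k)\big)$ |
| timer $k$ and root | $e_k=(M+\theta_{k+1})(T_{k+1}-T_k)$ |

By (3) and (5),
$$0\le d_{kz}\le2MB\delta_{k+1},\qquad \mu_kT_k<MB\delta_{k+1}\le e_k\le2MB\delta_{k+1}. \tag{6}$$
Also $e_l-\mu_lT_l=(M+\theta_{l+1})T_{l+1}-(M+\theta_l)T_l$. Both of the following sums therefore telescope:
$$\sum_{l=k}^Qd_{lz}=M(H-T_k)-P_zx_z(k),\qquad \sum_{l=k}^Q(e_l-\mu_lT_l)=MH-(M+\theta_k)T_k. \tag{7}$$

We check the assumptions of Lemma 1. Recall that $B\le H$, $2N\le M$, $P_z\le MH$, and $\tau_0+\dots+\tau_{L-1}<H$. For each block, divide the absolute bonus and the total incident weight by the size. By (3), (6) and (7), both ratios are at most

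- $|Z|+5H$ for the root,
- $2H+1$ for a switch,
- $3H$ for an item,
- $4H(|Z|+1)$ for a timer.

So Lemma 1 applies with $\Lambda=6H(|Z|+1)$ and $r=\log_2M$. Let $G$ be the resulting network.

It has at most $M(|Z|+3)$ nodes, and $O(N|Z|)$ pairs of blocks have positive weight. Since $|Z|=3\ell+1$ and $\nu\le\sigma$, property (i) follows. All weights have $\sigma^{O(1)}$ bits, so the construction takes the stated time.

*Step 3: the values of sets of blocks.* Fix $k\le Q$. Let $U_k$ consist of all blocks except timers $1,\dots,k-1$, and let $X\subset U_k$. We prove three claims.

(a) *If $X$ does not contain the root, then $\Phi_{T_k}(X)\le0$. Equality holds only when $X$ is empty or consists of timer $k$.*

An item $i$ in $X$ contributes, together with its incident weights, at most $g_i+\sum_jq_{ij}-K+2T_k<0$. So deleting the items one at a time strictly raises $\Phi_{T_k}$. After that, a switch contributes at most $-1-P_zx_z(k)<0$ by (7), so deleting the switches strictly raises it too. There are no weights between timers, and timer $l\ge k$ contributes $\mu_l(T_k-T_l)$. This proves (a).

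(b) *If $X$ contains the root and $T\ge0$, then adding a missing timer strictly raises $\Phi_T(X)$.*

The gain from timer $l$ is at least $e_l-\mu_lT_l$, which is positive by (6).

(c) *The maximum of $\Phi_{T_k}(X)$ over the sets $X\subset U_k$ containing the root is $2\kappa(\xi_k)-1$.*

By (b), we may assume that $X$ contains timers $k,\dots,Q$. Let $Y$ be its set of switches and $I$ its set of items. By (7), the root and the timers together contribute $-1-\Omega$. Also by (7), a switch $z$, with its weights to the root and the timers, contributes $-P_zx_z(k)$. Hence
$$\Phi_{T_k}(X)=-1-\Omega-\sum_{z\in Y}P_zx_z(k)+\sum_{i\in I}\Big(g_i+2T_k-\sum_{z\notin Y}p_{iz}\Big)+\sum_{\{i,j\}\subset I}q_{ij}.$$
Since $P_z\ge\sum_{i\in I}p_{iz}$, equation (4) gives
$$\Phi_{T_k}(X)\le-1-\Omega+\Psi_{\xi_k}(I),$$
with equality for $Y=\{z:x_z(k)=0\}$. Lemma 2 now gives (c).

*Step 4: the rounds of $F$.* Suppose that exactly timers $1,\dots,k-1$ have been removed.

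Assume first that $\kappa(\xi_k)=0$. By (a), (c) and Lemma 1, the maximum of $y_{R-T_k}$ is zero, and it is attained only by the empty set and the node set of timer $k$. So $\rho=R-T_k$, and timer $k$ is the only main cluster.

Assume instead that $\kappa(\xi_k)>0$. Then $\rho>R-T_k$ by (c). For every $X\subset U_k$ we have
$$\Phi_0(X)=\Phi_{T_k}(X)-T_k|V_X|\le0.$$
This follows from (a) if $X$ omits the root, and from (c) and $2\kappa(\xi_k)\le M$ if it does not. By Lemma 1, $\rho\le R$. Thus $\rho=R-T$ for some $0\le T<T_k$.

A main cluster maximizes $y_\rho$, so it equals $V_X$ for some nonempty $X$ with $\Phi_T(X)=0$. Then $\Phi_{T_k}(X)>0$, and $X$ contains the root by (a). Since $X$ maximizes $\Phi_T$, it contains timer $Q$ by (b).

Choose one node of the root and one node of timer $Q$. If $\Gamma$ is unsatisfiable, then the first $Q$ rounds remove the timers one by one, and the two nodes lie in different clusters. Otherwise they enter the same cluster in the first round $k$ with $\kappa(\xi_k)>0$. □

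The lower bounds follow by choosing $\ell$.

**Theorem 2.** *Let $f$ be a recursive clustering function satisfying Axioms 1, 2, and 3, and let $\eta>0$.*

*(i) Under the circuit hypothesis, the same-cluster problem for $f$ cannot be solved in time $(n+m)^{2-\eta}(\log 2W)^{O(1)}$.*

*(ii) Let $0<\gamma\le1$. Under the formula hypothesis, it cannot be solved in time $O(n^{1+\gamma-\eta})$, even on undirected networks with $n$ nodes, at most $n$ links, and integer weights at most $n^\gamma$.*

*Proof.* By Proposition 1, we may take $f=F$. We may also assume that $\eta<1$ in (i) and $\eta<\gamma$ in (ii).

For (i), apply Theorem 1 with $\ell=\lfloor\nu/2\rfloor$. Then $n+m\le2^{\nu/2}\sigma^{O(1)}$ and $\log 2W\le\sigma^{O(1)}$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\eta/2)\nu}\sigma^{O(1)}$.

For (ii), convert the formula to a circuit of depth $O(\log\sigma)$, and take $\ell=\lfloor\gamma\nu/(1+\gamma)\rfloor$. The network has at most $2^{\nu/(1+\gamma)}\sigma^{O(1)}$ nodes and links. Its weights are at most $2^{\gamma\nu/(1+\gamma)}\sigma^{O(1)}$.

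Add isolated nodes until $m\le n$ and $W\le n^\gamma$. This does not affect the other clusters, and it leaves $n\le2^{\nu/(1+\gamma)}\sigma^{O(1)}$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\eta/(1+\gamma))\nu}\sigma^{O(1)}$. □

Proposition 2 matches part (i), and it matches part (ii) when $\gamma=1$. For $\gamma<1$ it gives the subquadratic time $n^{(5+\gamma)/3+o(1)}$ on the networks of part (ii). So under the formula hypothesis, the exponent for these networks is two exactly when $\gamma=1$.

*Remark* 1. Step 4 shows that after timers $1,\dots,k-1$ are deleted, $\rho=R-T_k$ if and only if $\kappa(\xi_k)=0$. Under the formula hypothesis, therefore, no algorithm maintains $\rho$ exactly under node deletions in total time $O(n^{2-\eta})$. This holds on networks with at most $n$ links and integer weights at most $n$, even when the deletions are known in advance. $\lhd$

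Theorem 2 does not cover unweighted networks. For them we show that the recursion cannot be carried out in polylogarithmic parallel time with polynomially many processors, unless $\mathrm{P}=\mathrm{NC}$.

**Proposition 3.** *On unweighted undirected networks, the same-cluster problem for $F$ is P-complete under logarithmic-space reductions.*

*Proof.* See the Appendix. □

Finally, each axiom is needed for the lower bound, and Axiom 3 is needed in its exact form.

**Proposition 4.** *(i) For any two of Axioms 1, 2, and 3, some recursive clustering function satisfies both and is computable in almost-linear time.*

*(ii) For every fixed $\varepsilon>0$, some recursive clustering function satisfies Axioms 1 and 2, is computable in almost-linear time, and has $(1+\varepsilon)v(C)\ge\rho(G)\ge v(V)$ for every main cluster $C$ of every $G$.*

*Proof.* See the Appendix. □

## Appendix

*Proof of Proposition 1.* Let $C$ be a main cluster of $f$ in $G$. Applying Axioms 2 and 3 to $G[S]$ gives
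$$v(S)\le v(C)\quad\text{for all }S\supsetneq C,\text{ with strict inequality if }S\text{ is connected.} \tag{8}$$

We claim that $v(S)\le v(C)$ also for nonempty $S\subset C$. Suppose that $v(S)>v(C)$. Add to $G[C]$ a pair $E$ of new nodes, linked only to each other, with $v(C)<v(E)<v(S)$. Let $C'$ be a main cluster of this network. By Axiom 1 it lies in $C$ or in $E$.

If $C'\subset E$, then $v(C'\cup S)>v(C')$, contrary to (8) for $C'$. If $C'\subset C$, then both $C'$ and $C$ are main clusters of $G[C]$ by Axiom 2, so $C'=C$. But $v(C\cup E)>v(C)$, again contrary to (8). This proves the claim.

Put $\lambda=v(C)$. For every $S$, inequality (1) now gives
$$y_\lambda(S)\le y_\lambda(S\cap C)+y_\lambda(S\cup C)\le0.$$
So $v(C)=\rho$. By Axiom 1 and (8), $C$ is a maximal connected set with this average degree. It is therefore a main cluster of $F$.

If $f$ selects only some of the main clusters of $F$, then the others are exactly the main clusters of $F$ in the remaining network. The proposition follows by induction on the number of nodes. □

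*Proof of Proposition 2.* To find $S_\lambda$, use the construction of Goldberg (1984). Join a source to each node with capacity equal to the total weight of the node's links. Join each node to a sink with capacity $2\lambda$, and use the link weights as capacities in both directions.

The cut with $S$ on the source side has capacity $2w(V)-2y_\lambda(S)$. So $S_\lambda$ can be read off a maximum flow. Such a flow can be found deterministically in almost-linear time for polynomially bounded integer capacities (van den Brand *et al.* 2023). Capacity scaling extends this to larger integers (Gabow 1985).

Bisection finds the largest multiple $\lambda$ of $n^{-2}$ with $S_\lambda\ne\emptyset$. Then $v(S_\lambda)\ge\lambda>\rho-n^{-2}$. Distinct fractions with denominators at most $n$ differ by at least $n^{-2}$, so $v(S_\lambda)=\rho$. Consequently $S_\lambda\subset S_\rho$ and $y_\lambda(S_\rho)\ge y_\lambda(S_\lambda)$, which gives $S_\lambda=S_\rho$.

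Let $h>0$ be the number of rounds in which a link remains. At most one round follows them. Each removes at least two nodes, so $h\le n/2$.

The value of $\rho$ falls strictly from round to round. Hence the pairs $(|S_\rho|,w(S_\rho))$ of these rounds are distinct pairs of positive integers. Their first entries sum to at most $n$ and their second entries to at most $mW$. At least half of the pairs thus have first entry at most $4n/h$ and second entry at most $4mW/h$. It follows that $h/2\le16nmW/h^2$. □

*Proof of Proposition 3.* The problem is in P by Proposition 2. Given a graph on the vertices $1,\dots,t-1$, scan them in order and select each one that has no selected neighbour. Deciding whether $t-1$ is selected is P-complete (Cook 1985). Append a vertex $t$ adjacent only to $t-1$, and put
$$\lambda_i=t^2+t-i,\qquad r_i=\lambda_i-t\deg(i)\ge1.$$

Represent vertex $i$ by a connected $2r_i$-regular circulant graph on a set $J_i$ of $4t^4$ nodes. Represent each edge $ij$ by $t$ *hubs*, each linked to all of $J_i\cup J_j$. Let $C_i$ consist of $J_i$ and its hubs. Then
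$$v(C_i)=\lambda_i\,\frac{4t^4}{4t^4+t\deg(i)}>\lambda_i-1.$$

Call $i$ *intact* if all of $C_i$ remains. We show by induction that, while an intact vertex exists, each round removes precisely $C_i$ for the least intact $i$.

Let $S$ maximize $v$ in the remaining network. For $j\ne i$, the number of links of $S$ that meet $J_j$ is at most $|S\cap J_j|$ times the sum of $r_j$ and the number of remaining hubs of $j$. If $J_j$ remains, this sum is at most $\lambda_i-1<\rho$, since either $j>i$ or $j$ has lost at least $t$ hubs. So $S$ avoids $J_j$.

The same count for $J_i$ shows that $S$ contains every hub of $i$. Writing $x=|S\cap J_i|$, we obtain
$$v(S)\le\frac{\lambda_ix}{x+t\deg(i)}.$$
If $\deg(i)>0$, this forces $S=C_i$. If $\deg(i)=0$, the same conclusion follows because $J_i$ is connected and regular.

Thus $F$ follows the scan. A hub of the edge between $t-1$ and $t$ is clustered with $J_{t-1}$ if $t-1$ is selected. Otherwise it belongs to the cluster $C_t$. The network can be constructed in logarithmic space. □

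*Proof of Proposition 4.* For (i), consider three choices of main clusters.

- The whole node set satisfies Axioms 2 and 3.
- The connected components satisfy Axioms 1 and 2.
- The components of greatest average degree satisfy Axioms 1 and 3.

Each resulting partition is found by at most a graph search and a sort.

For (ii), we may assume that $\varepsilon=2^{-p}$ with $p$ a positive integer. Call $j2^i$ a *level* if $i$ and $j$ are integers and $2^p\le j<2^{p+1}$. If $G$ has no links, select all singletons. Otherwise let $\lambda$ be the largest level not exceeding $\rho$, and select the components of $S_\lambda$.

Such a component $C$ maximizes $y_\lambda$ among its own subsets. In particular $v(C)\ge\lambda\ge\rho/(1+\varepsilon)$.

It remains to check Axiom 2, which is immediate when $G$ has no links. Let $G'$ be obtained from $G$ as in that axiom, and mark its quantities by primes. Since $\lambda\le v(C)\le\rho'\le\rho$, the level is unchanged. By (1), and because weights have not increased,
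$$y_\lambda(S'_\lambda\cup S_\lambda)-y_\lambda(S_\lambda)\ \ge\ y'_\lambda(S'_\lambda)-y'_\lambda(S'_\lambda\cap S_\lambda)\ \ge\ 0.$$
Hence $S'_\lambda\subset S_\lambda$. Weights inside $C$ are unchanged, so (1) also gives
$$y'_\lambda(S'_\lambda\cup C)-y'_\lambda(S'_\lambda)\ \ge\ y_\lambda(C)-y_\lambda(C\cap S'_\lambda)\ \ge\ 0.$$
Hence $C\subset S'_\lambda$. It follows that $C$ is a component of $S'_\lambda$, as required.

After $S_\lambda$ is removed, every nonempty set has average degree below $\lambda$. Otherwise it could have been added to $S_\lambda$ without lowering $y_\lambda$. So no level is used twice.

With integer weights, the levels used lie between $1/2$ and $mW$. There are $O(\varepsilon^{-1}\log(2mW))$ of them, and each round takes almost-linear time as in Proposition 2. □
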